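\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\RR{{\mathbb R}}
\def\LL{{\cal L}}
\def\E{{\mathbf E}}
\def\eps{\varepsilon}
\def\prf{\noindent{\bf Proof. }}
\def\qed{\hfill$\blacksquare$\medskip}

\title{On the best spectral condition for shadowing stochastic approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bounded Robbins--Monro process with steps $A/n$ is known to be exponentially shadowed by an orbit of its mean flow when the Sacker--Sell spectrum of its limit set has a gap in $]-\frac1{2A},0[$. We weaken this condition by using the finest dominated splitting, and we show that the resulting rate is optimal: for every internally chain transitive set, it is attained by a pseudotrajectory of a $C^1$ field with the same linearization, up to additional neutral variables. For the classical Lorenz attractor no variable has to be added. There, shadowing holds for every $L^2$ bounded martingale noise if $A<3/16$, and fails with probability close to one for a suitably chosen bounded martingale noise if $A>3/16$.
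\end{abstract}

\section{Introduction}

Let $F$ be a complete $C^1$ vector field on $\RR^m$ with flow $\Phi$, and consider the Robbins--Monro recursion
\begin{equation}\label{eq:RM}
x_{n+1}-x_n=\gamma_{n+1}(F(x_n)+U_{n+1}),\qquad \gamma_n=\frac An .
\end{equation}
We call the noise $(U_n)$ {\em admissible} if it is a martingale difference sequence bounded in $L^2$. Let $X$ be the piecewise affine path which passes through $x_n$ at time $\tau_n=\gamma_1+\dots+\gamma_n$. When $X$ is bounded, write $\LL(X)$ for its limit set and define its {\em shadowing exponent}
\begin{equation}\label{eq:s}
s(X)=\inf_{x}\ \limsup_{t\to\infty}\frac1t\log\|X(t)-\Phi_t(x)\|\ \in[-\infty,0].
\end{equation}
If $s(X)<0$, the process has the long term behavior of a single orbit of $\Phi$.

Hirsch \cite{Hirsch} and Bena\"im and Hirsch \cite{BH} obtain $s(X)<0$ when $-\frac1{2A}$ lies to the left of the Sacker--Sell spectrum $\Sigma(\LL(X))$; see \cite{YWS} for a recent use of their argument. Using a theorem from \cite{Pil}, Bena\"im \cite{B16} shows that a gap is enough:
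\begin{equation}\label{eq:gap}
s(X)\le\nu\quad\mbox{for every }\nu\in\ \left]-\tfrac1{2A},0\right[\ \setminus\Sigma(\LL(X)).
\end{equation}
From this he derives the convergence of stochastic gradients for analytic potentials. That application can be obtained without any spectral assumption \cite{Tadic,DK}. The question studied here is how far the shadowing statement (\ref{eq:gap}) itself can be improved.

Over an internally chain transitive set $K$, the linearized flow has a finest dominated splitting $E_1\oplus\dots\oplus E_k$. Each $E_i$ carries an interval $[a_i,b_i]$ of growth rates (see section \ref{sec:background}). These intervals may overlap, and $\Sigma(K)$ only records their union. For $\lambda<0$ set
$$\sigma_K(\lambda)=\max\big(\{\lambda\}\cup\{b_i:\ a_i\le\lambda\}\big).$$
A {\em neutral extension} of $F$ is a complete $C^1$ field on $\RR^m\times\RR^d$ which agrees, together with its first derivatives, with $(x,z)\mapsto(F(x),0)$ on $\{z=0\}$. On $K\times\{0\}$ it has the same dynamics as $F$, and its linearized flow is $D\Phi_t\oplus I$.

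\begin{theorem}\label{th:intro}
Let $K$ be internally chain transitive and let $\lambda=-\frac1{2A}$.
\begin{description}
\item[(i)] For every admissible noise,
$$s(X)\le\min(0,\sigma_K(\lambda))$$
almost surely on the event that $X$ is bounded and $\LL(X)\subset K$. The same bound holds for every neutral extension of $F$, with $K\times\{0\}$ as the target set.
\item[(ii)] Suppose that $\sigma_K(\lambda)>\lambda$ and $\lambda\notin\{a_1,\dots,a_k\}$. Then $F$ has a neutral extension with the following property. For every initial point and every $\eps>0$ there is a bounded admissible noise such that, with probability at least $1-\eps$, $X$ is bounded, $\LL(X)=K\times\{0\}$ and
$$s(X)=\min(0,\sigma_K(\lambda)).$$
\end{description}
\end{theorem}

Thus exponential shadowing can only fail when a {\em single} interval $[a_i,b_i]$ covers $[-\frac1{2A},0]$. Assertion $(i)$ is the easier half, and our main concern is $(ii)$. The deterministic version, Corollary \ref{cor:exact}, has no exceptional value of $\lambda$.

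The second result gives a sharp threshold for a fixed polynomial field, with no extension.

\begin{theorem}\label{th:lorenz}
Let $F(x,y,z)=(10(y-x),\,28x-y-xz,\,xy-\frac83z)$ and let $K$ be the Lorenz attractor.
\begin{description}
\item[(i)] If $A<3/16$, then for every admissible noise, $s(X)<0$ almost surely on the event that $X$ is bounded and $\LL(X)\subset K$.
\item[(ii)] If $A>3/16$, there is $\delta>0$ with the following property. For every initial point and every $\eps>0$ there is a bounded admissible noise such that, with probability at least $1-\eps$, $X$ is bounded, $\LL(X)\subset K$ and
$$\limsup_{t\to\infty}\|X(t)-\Phi_t(q)\|\ge\delta\quad\mbox{for all }q\in\RR^3.$$
\end{description}
\end{theorem}

\begin{remark}{\rm
In both lower bounds the noise depends on the past and has a degenerate conditional covariance, which the hypotheses behind (\ref{eq:gap}) allow. We claim no lower bound for independent nondegenerate noise. The gain $A=3/16$ is not covered.}
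\end{remark}

The closest converse results we know of concern errors which are small but do not decay. Lipschitz shadowing implies structural stability \cite{PT}, and geometric Lorenz flows, outside an exceptional case, lack the shadowing property \cite{Komuro}. Neither locates a critical decay rate.

\paragraph{Outline} Section \ref{sec:background} collects the definitions and the facts we quote. The upper bound is in section \ref{sec:upper} and the matching lower bound (Theorem \ref{th:main}) in section \ref{sec:lower}. Section \ref{sec:saddle} treats Lorenz type equilibria. These three sections are deterministic. Section \ref{sec:RM} transfers their results to (\ref{eq:RM}).

\section{Notation and background}\label{sec:background}

As in \cite{BH}, a continuous $X:\RR^+\to\RR^m$ is an {\em asymptotic pseudotrajectory} (APT) if, for each $T>0$, the quantity $\sup_{0\le h\le T}\|X(t+h)-\Phi_h(X(t))\|$ tends to $0$. All our APTs are bounded. The {\em error rate}
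$$e(X)=\limsup_{t\to\infty}\frac1t\log\sup_{0\le h\le T}\|X(t+h)-\Phi_h(X(t))\|$$
is independent of $T$. We define $s(X)$ by (\ref{eq:s}). Since $\Phi_h$ is locally Lipschitz, $s(X)\ge e(X)$. The set $\LL(X)$ is {\em internally chain transitive}, that is, compact, connected, invariant and chain recurrent for the restricted flow \cite{BH}.

\begin{example}\label{ex:RM}{\rm
For (\ref{eq:RM}) with admissible noise, $X$ is an APT with $e(X)\le-\frac1{2A}$, almost surely on the event that it is bounded (\cite{B99}, Proposition 8.3).}
\end{example}

Let $K$ be compact and invariant, and let $E$ be a continuous $D\Phi$-invariant subbundle of $K\times\RR^m$. Write $N_t(E,p)$ and $n_t(E,p)$ for the maximum and the minimum of $\|D\Phi_t(p)v\|$ over unit vectors $v\in E(p)$. The {\em interval} of $E$ is $[a(E),b(E)]$, where
$$a(E)=\lim_{t\to\infty}\frac1t\log\min_{p\in K}n_t(E,p),\qquad
b(E)=\lim_{t\to\infty}\frac1t\log\max_{p\in K}N_t(E,p).$$
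Both endpoints are Lyapunov exponents, in $E$, of ergodic measures on $K$ \cite{JPS,CK}. For $E=\{0\}$ we put $N_t=0$ and $n_t=\infty$. An invariant splitting $E_1\oplus\dots\oplus E_k$ is {\em dominated} if $N_t(E_i,p)/n_t(E_{i+1},p)\to0$ exponentially, uniformly in $p$, for each $i<k$. These definitions make sense for any continuous linear flow over $K$.

\begin{proposition}[\cite{Selgrade}; \cite{CK}, Chapter 5]\label{prop:selgrade}
A continuous linear flow over an internally chain transitive set has a unique finest dominated splitting $E_1\oplus\dots\oplus E_k$. Each projective bundle ${\mathbb P}E_i$ is internally chain transitive for the induced flow. The Sacker--Sell spectrum is the union of the intervals $[a_i,b_i]=[a(E_i),b(E_i)]$.
\end{proposition}

We call the $E_i$ the {\em Selgrade bundles}. By domination, $a_i$ and $b_i$ increase with $i$. We also use the fact that the time one map is chain transitive on an internally chain transitive set \cite{Hurley}: any two points are joined by an $\eps$-chain of this map, for every $\eps>0$.

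Throughout, $\chi$ is a smooth cutoff, in any dimension, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. We fix a smooth $\psi\ge0$ supported in $]-1,1[$ with $\sum_n\psi(t-n)=1$.

\begin{lemma}\label{lem:glue}
Let $(p_n)$ be bounded, with $\eps_n=\|\Phi_1(p_n)-p_{n+1}\|\to0$. Put
$$y_n(t)=\Phi_{t-n}(p_n),\qquad Y(t)=\sum_n\psi(t-n)y_n(t),\qquad h=\dot Y-F(Y).$$
Then $Y$ is $C^2$, $\|Y-y_n\|+\|h\|=O(\eps_n)$ on $[n,n+1]$, and $\dot h\to0$.
\end{lemma}
\prf On $[n,n+1]$ we have $Y=y_n+\psi(t-n-1)(y_{n+1}-y_n)$. The difference $y_{n+1}-y_n$ and its derivative are $O(\eps_n)$. Its second derivative tends to $0$ because $DF\cdot F$ is uniformly continuous on bounded sets. \qed

\section{A shadowing result without spectral gap}\label{sec:upper}

The next theorem is proved by Perron's method in a weighted sequence space, like the weighted shadowing theorem of \cite{Pil}. The difference is that the weight follows the growth rates met along the path, in the spirit of the pointwise conditions of \cite{HPS}.

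\begin{theorem}\label{th:upper}
Let $E^-\oplus E^+$ be a dominated splitting over a compact invariant set $K$, where either bundle may be $\{0\}$. Let $\lambda<0$ and assume that
$$b(E^-)<0\quad\mbox{and}\quad a(E^+)>\lambda.$$
Then every bounded APT with $\LL(X)\subset K$ and $e(X)\le\lambda$ satisfies $s(X)\le\max(\lambda,b(E^-))$.
\end{theorem}

\prf Fix $\mu\in\,]\max(\lambda,b(E^-)),0[$ and $\lambda'\in\,]\lambda,\min(\mu,a(E^+))[$. For $T$ large the function $r(p)=\max(4N_T(E^-,p),e^{\lambda'T})$ satisfies, on $K$,
$$e^{\lambda'T}\le r\le e^{\mu T},\qquad N_T(E^-,\cdot)\le r/4,\qquad n_T(E^+,\cdot)\ge4r .$$
Let $\xi_n=X(t_0+nT)$ and let $p_n$ be a point of $K$ nearest to $\xi_n$. As $t_0\to\infty$, both $\|\xi_n-p_n\|$ and $\|\Phi_T(p_n)-p_{n+1}\|$ tend to $0$ uniformly in $n$. Let $\Pi_n$ be the projection on $E^-(p_n)$ along $E^+(p_n)$, and set
$$B_n=\Pi_{n+1}D\Phi_T(p_n)\Pi_n+(I-\Pi_{n+1})D\Phi_T(p_n)(I-\Pi_n).$$
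Then $\sup_n\|B_n-D\Phi_T(\xi_n)\|\to0$ as $t_0\to\infty$. For $t_0$ large, $B_n$ maps $E^-(p_n)$ into $E^-(p_{n+1})$ with norm at most $r(p_n)/2$. It maps $E^+(p_n)$ onto $E^+(p_{n+1})$, with an inverse of norm at most $1/(2r(p_n))$.

Put $W_n=r(p_0)\cdots r(p_{n-1})\in[e^{\lambda'nT},e^{\mu nT}]$ and $\|v\|_W=\sup_n\|v_n\|/W_n$. The equation $v_{n+1}=B_nv_n+f_n$ has the solution
$$({\cal G}f)_n=\sum_{l<n}B_{n-1}\cdots B_{l+1}\Pi_{l+1}f_l-\sum_{l\ge n}(B_l\cdots B_n|_{E^+})^{-1}(I-\Pi_{l+1})f_l .$$
The term of index $l$ has norm at most $C2^{-|n-l-1|}W_n\|f_l\|/W_{l+1}$. Hence $\|{\cal G}f\|_W\le M\|f\|_W$, with $M$ independent of $t_0$.

Let $R_n(v)=\Phi_T(\xi_n+v)-\xi_{n+1}-B_nv$. For $\delta$ small and $t_0$ large, each $R_n$ is $\frac1{2M}$-Lipschitz on $\{\|v\|\le\delta\}$, and
$$\|R_n(0)\|\le e^{\lambda'(t_0+nT)}\le\frac{\delta}{2M}W_n .$$
As $W_n\le1$, the map $v\mapsto{\cal G}((R_n(v_n))_n)$ is a contraction of $\{\|v\|_W\le\delta\}$. Its fixed point gives an orbit $(\xi_n+v_n)$ of $\Phi_T$ with $\|v_n\|\le\delta e^{\mu nT}$. Since $e(X)<\mu$, this estimate extends to intermediate times up to a constant. Thus $s(X)\le\mu$. \qed

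\begin{corollary}\label{cor:upper}
Let $K$ be internally chain transitive and $\lambda<0$. If $X$ is a bounded APT with $\LL(X)\subset K$ and $e(X)\le\lambda$, then $s(X)\le\min(0,\sigma_K(\lambda))$. The same bound holds for neutral extensions, with $\LL(X)\subset K\times\{0\}$.
\end{corollary}
\prf We may assume $\sigma_K(\lambda)<0$. Take $E^-=\bigoplus_{a_i\le\lambda}E_i$ and let $E^+$ be the sum of the other bundles. For an extension, add $\RR^d$ to $E^+$. The splitting remains dominated because $b(E^-)<0$. \qed

\paragraph{Comparison with the gap condition} If $\nu\in\,]\lambda,0[\,\setminus\Sigma(K)$, every interval with $a_i\le\lambda$ has $b_i<\nu$. So Corollary \ref{cor:upper} contains (\ref{eq:gap}). When $F=-\nabla V$ and $K$ consists of critical points, Theorem \ref{th:upper} lets the gap move. It suffices to have a continuous $\nu:K\to\,]\lambda,0[$ such that $\nu(p)$ is never an eigenvalue of $-D^2V(p)$.

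\begin{example}{\rm
Let $K=[0,1]\times\{(0,0)\}$ be a segment of critical points along which $D^2V=\mathrm{diag}(0,x^2,1+Nx^2)$, with $N\ge1$. The intervals are $[-N-1,-1]$ and $[-1,0]$. A gap of $\Sigma(K)$ in $]-\frac1{2A},0[$ requires $A<\frac1{2(N+1)}$, whereas $\sigma_K(-\frac1{2A})<0$ for all $A<\frac12$.}
\end{example}

\section{A matching lower bound}\label{sec:lower}

\begin{theorem}\label{th:main}
Let $K$ be internally chain transitive and let $E$ be a Selgrade bundle with interval $[a,b]$, $a<0$. There exist a neutral extension of $F$, with $d=34m+2$, and a bounded APT $X$ of this extension such that
$$\LL(X)=K\times\{0\},\qquad e(X)\le a,\qquad s(X)\ge\min(b,0).$$
\end{theorem}

Some change of $F$ is needed in general. For instance, a linear flow over a segment of equilibria can have a nontrivial interval, but a path which stays in that segment with exponentially small errors converges to a point.

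The proof steers a covector so that its growth rate oscillates between the two extreme values. This is Millionshchikov's rotation idea \cite{Mill}, which we obtain from Proposition \ref{prop:selgrade}. The additional variables serve as a clock. Realizations of chain recurrent flows as limit sets go back, in the topological category, to \cite{FS}. Here the extension has to be $C^1$, which is why we need polynomial bounds on the jumps.

\medskip
\prf Put $c=\frac1{2m}$.

{\em Step 1: a chain of covectors.} Let $E^*$ be the orthogonal complement of the sum of the other Selgrade bundles. It is invariant under the adjoint flow $(p,w)\mapsto(\Phi_t(p),D\Phi_t(p)^{-T}w)$. Taking orthogonal complements exchanges the dominated splittings of the two linear flows, so $E^*$ is a Selgrade bundle of the adjoint flow. It is dual to $E$, so its interval is $[-b,-a]$.

Let $\Psi$ be the time one map on ${\mathbb P}E^*$. Partition ${\mathbb P}E^*$ into at most $C\eps^{-2m}$ cells of diameter at most $\eps$. Given an $\eps$-chain, shorten it by always jumping to the last of its points which lies in the same cell as the next one. This shows that any two points are joined by a $2\eps$-chain with at most $C\eps^{-2m}$ steps. Taking $\eps=n^{-c}$, we can {\em travel}, from time $n$, to any target in at most $Cn$ steps with jumps at most $2n^{-c}$.

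Build a sequence $(p_n,\RR u_n)\in{\mathbb P}E^*$ by repeating the following three moves, where $n$ denotes the time at which the move begins.
\begin{enumerate}
\item Travel to a direction whose growth over $n^2$ units of time is maximal, and follow its $\Psi$-orbit for $n^2$ steps.
\item Do the same with minimal growth.
\item Travel to a point above the next term of a fixed sequence of $K$ which clusters at every point of $K$.
\end{enumerate}
The jump at time $n$ is $O(n^{-c})$.

Let $y_n(t)=\Phi_{t-n}(p_n)$ and let $w_n\ne0$ solve $\dot w_n=-DF(y_n)^Tw_n$ with $w_n(n)\in\RR u_n$. Normalize inductively so that $w_{n+1}(n+1)$ has the same norm as $w_n(n+1)$, with the sign which brings it closest to that vector. Put $\ell_n=\|w_n(n)\|$. Then $w_{n+1}-w_n=o(\ell_n)$ on $[n,n+1]$. The increments of $\log\ell_n$ are bounded, so in moves 1 and 2 the $O(n)$ earlier steps are negligible against the last $n^2$. Therefore
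$$\limsup\tfrac1n\log\ell_n\ge-a,\qquad\liminf\tfrac1n\log\ell_n\le-b .$$

{\em Step 2: smoothing.} Let $Y$ and $h$ be given by Lemma \ref{lem:glue}. Then $\LL(Y)=K$, $h=O(t^{-c})$ and $\dot h\to0$. Convolve $w_n$ and $DF(y_n)$ with a smooth kernel of width $1/n$, and glue the results with the weights $\psi(t-n)$. This gives smooth functions $w(t)$ and $Q(t)$. We have $\|w\|\asymp\ell_n$ on $[n,n+1]$, and by uniform continuity of $DF$,
$$Q-DF(Y)\to0,\quad\dot w+Q^Tw=o(\|w\|),\quad\dot Q=O(t),\quad\ddot w=O(t\|w\|).$$
For large $t$ set $M=Q-w(\dot w+Q^Tw)^T/\|w\|^2$. Then
\begin{equation}\label{eq:M}
\dot w=-M^Tw,\qquad M-DF(Y)\to0,\qquad\dot M=O(t).
\end{equation}
By Step 1,
\begin{equation}\label{eq:wb}
\liminf_{t\to\infty}\tfrac1t\log\|w(t)\|\le-b,
\end{equation}
and there are distinct integers $t_j\to\infty$ with $\liminf\frac1{t_j}\log\|w(t_j)\|\ge-a$. Let
$$\kappa(t)=\sum_j\psi(t-t_j),\qquad f=\kappa\,w/\|w\|^2 .$$
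Then $\int^\infty\kappa=\infty$, while $\|f\|+\|\dot f\|\le e^{(a+o(1))t}$.

{\em Step 3: a time dependent perturbation.} With $v=x-Y(t)$, put
$$R(t,x)=F(Y(t))+M(t)v-F(x),\qquad g(t,x)=h(t)+f(t)+\chi(t^2v)R(t,x).$$
Uniformly on $\{\|v\|\le2t^{-2}\}$, (\ref{eq:M}) gives $R=o(t^{-2})$, $D_xR\to0$ and
$$\partial_tR=(DF(Y)-M)\dot Y+\dot Mv\to0 .$$
The first derivatives of $\chi(t^2v)$ are $O(t^2)$. Multiply $g$ by a compactly supported cutoff in $x$, equal to $1$ near the closure of the range of $Y$. Then, uniformly in $x$,
\begin{equation}\label{eq:g}
g(t,x)=O(t^{-c}),\qquad\|D_{(t,x)}g(t,x)\|\le\eta(t),
\end{equation}
for some function $\eta$ decreasing to $0$. For large $t$, a solution of $\dot x=F(x)+g(t,x)$ satisfies $\dot v=Mv+f$ as long as $\|v\|\le t^{-2}$. By (\ref{eq:M}) it then satisfies
\begin{equation}\label{eq:pair}
\frac d{dt}\langle w,v\rangle=\kappa .
\end{equation}

{\em Step 4: a clock.} Let
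$$\rho(t)=\frac1{\log t}+3\sum_{j\ge1}2^{-j}e^{-t/T_j},$$
where $T_j\uparrow\infty$ is chosen so that $\eta(T_{j-1})\le2^{-3j}$. Then $\rho$ decreases to $0$, $\rho^3\ge\eta$ for large $t$, and both $\dot\rho/\rho$ and $\ddot\rho/\dot\rho$ tend to $0$. Hence $\dot\rho=\phi(\rho)$ for a $C^1$ function $\phi$ with $\phi(0)=\phi'(0)=0$.

Let $l=17m$. There exist $\omega\in[0,1]^l$ and $c_0>0$ such that
\begin{equation}\label{eq:dioph}
\max_j|e^{2\pi in\omega_j}-1|\ge c_0n^{-2/l}\quad\mbox{for all }n\ge1,
\end{equation}
since the $\omega$ violating this at a given $n$ have measure $O(c_0^ln^{-2})$. Identify $\RR^d$ with ${\mathbb C}^{l+1}$, with coordinates $z_0,\dots,z_l$. Let $\Omega=i\,\mathrm{diag}(1,\omega_1,\dots,\omega_l)$. Let $J$ be a compactly supported $C^1$ field which near $0$ equals
$$J(z)=\phi(\|z\|)\frac z{\|z\|}+\|z\|\Omega z .$$
Then $J(0)=0$ and $DJ(0)=0$. If $\dot S=\rho$, the curve
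$$Z(t)=\frac{\rho(t)}{\sqrt{l+1}}\,e^{S(t)\Omega}(1,\dots,1)$$
solves $\dot Z=J(Z)$ for large $t$.

We claim that, for $t_0$ large,
\begin{equation}\label{eq:sep}
\|Z(\tau)-Z(\tau')\|>4\tau^{-c/2}\quad\mbox{if }t_0\le\tau<\tau'\mbox{ and }S(\tau')-S(\tau)\in2\pi{\mathbb N}.
\end{equation}
If $\tau'\ge\tau^2$, the distance is at least $\rho(\tau)-\rho(\tau')\ge1/(2\log\tau)$. If $\tau'\le\tau^2$, both radii are at least $1/(2\log\tau)$, and $S(\tau')-S(\tau)=2\pi n$ with $1\le n\le\tau^2$. By (\ref{eq:dioph}) the distance is then at least a constant times $\tau^{-4/l}/\log\tau$. As $4/l<c/2$, the claim follows.

Cut $g$ off in time so that it vanishes for $t\le t_0+1$. Put $G(x,z)=0$ if $z_0=0$, and otherwise
$$G(x,z)=\sum_{\tau\ge t_0:\ e^{iS(\tau)}=z_0/|z_0|}\chi\big(\tau^{c/2}(z-Z(\tau))\big)\,g(\tau,x).$$
By (\ref{eq:sep}) at most one term is nonzero, and $G(x,Z(t))=g(t,x)$ for $t\ge t_0$. On the support of a term we have $|z_0|\asymp\|z\|\asymp\rho(\tau)$, and $\tau$ is locally a smooth function of $z$ with $\|\nabla\tau\|=O(\rho(\tau)^{-2})$. So $G$ is $C^1$ on $\{z\ne0\}$. When $z\to0$ the relevant $\tau$ tends to infinity, and (\ref{eq:g}) yields, uniformly in $x$,
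$$G=O(\tau^{-c})=o(\|z\|),\qquad DG=O\left(\frac{\eta(\tau)+\tau^{-c/2}}{\rho(\tau)^2}\right)\to0 .$$
Thus $\tilde F(x,z)=(F(x)+G(x,z),J(z))$ is $C^1$ and agrees to first order with $(F,0)$ on $\{z=0\}$. It is complete, because it equals $(F,0)$ outside a compact set. It is therefore a neutral extension.

{\em Step 5: conclusion.} Let $X=(Y,Z)$ for large $t$. Then $\LL(X)=K\times\{0\}$ and $\dot X=\tilde F(X)-(f,0)$, so $e(X)\le a$ by Gronwall's lemma.

Let $(x(t),z(t))$ be an orbit of $\tilde F$ whose distance to $X(t)$ is $O(e^{\mu t})$ for some $\mu<0$. Since $DJ(0)=0$, two distinct solutions of $\dot z=J(z)$ which tend to $0$ cannot approach each other exponentially. Hence $z=Z$, and $x$ solves $\dot x=F(x)+g(t,x)$ for large $t$. Eventually $\|v\|\le t^{-2}$, so (\ref{eq:pair}) gives $\langle w,v\rangle\to\infty$. In particular $\|v\|\ge1/\|w\|$ for large $t$, and (\ref{eq:wb}) forces $\mu\ge b$. \qed

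\begin{corollary}\label{cor:exact}
Let $K$ be internally chain transitive and $\lambda<0$. Consider all neutral extensions of $F$ and all their bounded APTs with $\LL(X)=K\times\{0\}$ and $e(X)\le\lambda$. Then
$$\max s(X)=\min(0,\sigma_K(\lambda)).$$
\end{corollary}
\prf Corollary \ref{cor:upper} gives the upper bound. If $\sigma_K(\lambda)=b_i$ with $a_i\le\lambda$, apply Theorem \ref{th:main} to $E_i$. Otherwise $\sigma_K(\lambda)=\lambda$. In that case run the construction with any bundle and with $\kappa=0$, which does not use $a<0$. It yields a true orbit with limit set $K\times\{0\}$. Adding $e^{\lambda t}\sin^2(\pi t)$ times a unit vector to this orbit gives an APT with $e(X)=s(X)=\lambda$. \qed

\section{Non shadowing near a Lorenz type equilibrium}\label{sec:saddle}

We now keep the field fixed and obtain a stronger conclusion. Let $W^s(p)$ be the set of points whose forward orbit converges to $p$.

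\begin{theorem}\label{th:saddle}
Let $p$ be an equilibrium of $F$. Assume that
\begin{description}
\item[(i)] $DF(p)$ has a simple eigenvalue $\beta>0$, and its other eigenvalues have real parts at most $-\alpha<0$;
\item[(ii)] $p$ has a bounded, open, forward invariant neighborhood $O$ in which $W^s(p)$ is dense.
\end{description}
Then for every $\lambda\in\,]-\alpha,0[$ there exist $\delta>0$ and a bounded APT $X$, with $\LL(X)\subset\overline O$ and $e(X)\le\lambda$, such that $\limsup_{t\to\infty}\|X(t)-\Phi_t(q)\|\ge\delta$ for all $q\in\RR^m$.
\end{theorem}

\prf Choose $\alpha'\in\,]|\lambda|,\alpha[$, then $1<k<\alpha'/|\lambda|$, then $0<\beta_-<\beta<\beta_+$ with $\beta_+<k\beta_-$. Let $B=\overline B(p,4r)\subset O$. By the local theory of hyperbolic equilibria, for $r$ small the only full orbit in $B$ is $p$, and along orbit segments of duration $t$ contained in $B$:
\begin{description}
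\item[(a)] the final distance to $W^u_{loc}(p)$ is at most $Ce^{-\alpha't}$;
\item[(b)] the distance to $W^s_{loc}(p)$ is multiplied by at least $C^{-1}e^{\beta_-t}$;
\item[(c)] the distance between two orbits is multiplied by at most $Ce^{\beta_+t}$.
\end{description}
Fix $u\in W^u_{loc}(p)\setminus\{p\}$ with backward orbit in $B(p,r)$. As $W^u_{loc}(p)$ is a curve, we can choose $\delta<r$ so that its points within $2\delta$ of $u$ have the form $\Phi_h(u)$ with $|h|\le1$. Say that $x$ {\em follows} $y$ up to time $t$ if, for some $|h|\le1$,
$$\|\Phi_{t'+h}(x)-\Phi_{t'}(y)\|\le\delta\quad\mbox{for }0\le t'\le t .$$

{\em Claim.} There are arbitrarily small $\eps>0$ for which one can find $y\in W^s(p)\cap\overline B(u,\eps)$ and $t^*<\infty$ such that no point of $\overline B(u,\eps^k)$ follows $y$ up to time $t^*$.

\smallskip
Suppose first that $u\notin W^s(p)$. Let $\tau(y)\in[0,\infty]$ be the first time after which the orbit of $y$ remains in $\overline B(p,\delta)$. It is finite exactly on $W^s(p)$. By $(ii)$,
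$$\theta(\eps)=\inf\{\tau(y):\ \|y-u\|\le\eps\}$$
is finite, and it is nonincreasing in $\eps$. By compactness there is $C_0$ such that an orbit which stays in $B$ after time $t$ stays in $\overline B(p,\delta)$ after time $t+C_0$. So if $x$ follows $y$ forever, then $\tau(x)\le\tau(y)+C_0+1$.

If the claim fails, compactness shows that for all small $\eps$ each $y\in W^s(p)\cap\overline B(u,\eps)$ is followed forever by a point of $\overline B(u,\eps^k)$. Hence $\theta(\eps^k)\le\theta(\eps)+C_0+1$, and by iteration
$$\theta(\eps)=O(\log\log(1/\eps)).$$
Let $L$ be a Lipschitz constant of $F$ on the convex hull of $O$, and take $\eps=\delta e^{-Lt}$. For large $t$ we get $\theta(\eps)<t$, and Gronwall's lemma gives $\|\Phi_t(u)-p\|\le2\delta$. Thus $u\in W^s(p)$, a contradiction.

Suppose now that $u\in W^s(p)$. Take $t_1\ge1$ with $\Phi_t(u)\in B(p,r)$ for $t\ge t_1-1$. Since $W^s_{loc}(p)$ is a $C^1$ hypersurface, there is $c_1>0$ such that, for small $\eps$, the open set
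$$\{y\in B(u,\eps):\ \mathrm{dist}(\Phi_{t_1}(y),W^s_{loc}(p))>c_1\eps\}$$
is nonempty. By $(ii)$ it contains a point $y\in W^s(p)$. By (b), the orbit of $y$ meets $\partial B$ at a time $t^*\in[t_1,\beta_-^{-1}\log(1/\eps)+O(1)]$. By (c), orbits starting in $\overline B(u,\eps^k)$ stay within $O(\eps^{k-\beta_+/\beta_-})=o(1)$ of the orbit of $u$ until time $t^*+1$. They lie in $B(p,2r)$ during $[t^*-1,t^*+1]$, so they do not follow $y$. The claim is proved.

\smallskip
We construct a concatenation $P$ of orbit segments in $O$. Suppose that $P$ currently runs along an orbit of $W^s(p)$. This orbit converges at rate $O(e^{-\alpha't})$, so we can follow it until a time $T_1$ with $\|P(T_1-)-p\|\le e^{\lambda T_1}$. Take $\eps$, $y$ and $t^*$ from the claim, and define $T$ by $e^{\lambda T}=\eps$. We take $\eps$ so small that $T\ge T_1+1$ and $\|\Phi_{T_1-T}(u)-p\|\le e^{\lambda T_1}$. Set
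$$P(t)=\Phi_{t-T}(u)\ \mbox{ on }[T_1,T[,\qquad P(t)=\Phi_{t-T}(y)\ \mbox{ on }[T,T+t^*+1].$$

Suppose that $\|\Phi_t(q)-P(t)\|\le\delta$ on $[T_1,T+t^*]$. By (a), $\Phi_T(q)$ lies within $Ce^{-\alpha'(T-T_1)}=o(\eps^k)$ of a point of $W^u_{loc}(p)$. That point is within $2\delta$ of $u$, so it equals $\Phi_h(u)$ with $|h|\le1$. If $\eps$ is small enough, independently of $q$, the point $\Phi_{T-h}(q)$ then belongs to $\overline B(u,\eps^k)$ and follows $y$ up to time $t^*$. This is impossible, so no such $q$ exists.

As $y\in W^s(p)$, the step can be repeated indefinitely. The jumps of $P$ are at least one unit of time apart, and a jump at time $t$ has size at most $2e^{\lambda t}$. Lemma \ref{lem:glue} with $p_n=P(n)$ gives an APT $X$ with $e(X)\le\lambda$ and $X-P\to0$. \qed

\section{Back to Robbins--Monro algorithms}\label{sec:RM}

Although it is centered, a bounded martingale noise can reproduce any pseudotrajectory whose error rate is below $-\frac1{2A}$.

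\begin{proposition}\label{prop:emul}
Let $Y$ be a bounded APT with $e(Y)<-\frac1{2A}$. For every $x_0\in\RR^m$ and $\eps\in\,]0,1[$ there is a uniformly bounded martingale difference sequence $(U_n)$ such that the process (\ref{eq:RM}) satisfies $\|X(t)-Y(t)\|=O(e^{-t/2A})$ with probability at least $1-\eps$.
\end{proposition}

\prf Choose $\eta\in\,]0,\frac12[$ with $e(Y)<\lambda:=-(\frac12+\eta)/A$. By Lemma \ref{lem:glue} we may assume that $\dot Y-F(Y)=O(e^{\lambda t})$. Since $\tau_n=A\log n+O(1)$, the points $y_n=Y(\tau_n)$ satisfy
$$y_{n+1}-y_n-\gamma_{n+1}F(y_n)=O(n^{-3/2-\eta}).$$
Put
$$r_n=\sqrt n\,\|x_n-y_n\|,\qquad v_n=x_n+\gamma_{n+1}F(x_n)-y_{n+1},\qquad r_n'=\sqrt{n+1}\,\|v_n\| .$$
There are constants $L,C>0$ such that
$$r_n'\le(1+L/n)r_n+Cn^{-1-\eta}\quad\mbox{whenever }r_n\le1 .$$
Let $h_n=4\sqrt{L/n}$, and take $n_0$ so large that $r_n'+h_n\le2$ whenever $n\ge n_0$ and $r_n\le1$.

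Set $U_n=0$ for $n<n_0$. Let $U_{n_0}$ be a centered variable with two values such that $x_{n_0}=y_{n_0}$ with probability at least $1-\eps/2$. If this fails, switch the noise off. Otherwise, until the first time $N$ at which $r_N>1$, take
$$\gamma_{n+1}U_{n+1}=\pm\min(1,h_n/r_n')\,v_n$$
with independent fair signs, and switch the noise off after $N$. For $n\ge n_0$ we have $\|U_{n+1}\|\le h_n\sqrt{n+1}/A$, which is bounded. Moreover $r_{n+1}=r_n'\pm\min(r_n',h_n)$ for $n_0\le n<N$.

The function $\varphi(r)=r-r^2/4$ is nonnegative, increasing and $1$-Lipschitz on $[0,2]$. For $n_0\le n<N$,
\begin{eqnarray*}
\E(\varphi(r_{n+1})|{\cal F}_n)-\varphi(r_n)&=&\varphi(r_n')-\varphi(r_n)-\tfrac14\min(r_n',h_n)^2\\
&\le&Cn^{-1-\eta}+\tfrac Lnr_n'-\tfrac14\min(r_n',h_n)^2\\
&\le&Cn^{-1-\eta}+L^2n^{-2}.
\end{eqnarray*}
For the last line, complete the square if $r_n'\le h_n$, and use $r_n'\le2$ otherwise. Since $r_{n_0}=0$ and $\varphi(r_N)\ge3/4$, optional stopping shows that $N<\infty$ has conditional probability $O(n_0^{-\eta})$. This is less than $\eps/2$ for $n_0$ large. When $N=\infty$ we have $\|x_n-y_n\|\le n^{-1/2}$ for all $n\ge n_0$, and interpolation adds an error $O(1/n)$. \qed

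\paragraph{Proof of Theorem \ref{th:intro}} For $(i)$, combine Example \ref{ex:RM} with Corollary \ref{cor:upper}. In $(ii)$ we have $\sigma_K(\lambda)=b_i$ for some $i$ with $a_i<\lambda<b_i$. Theorem \ref{th:main} gives an extension and an APT $Y$ with $e(Y)<\lambda$ and $s(Y)\ge\min(b_i,0)>\lambda$. On the event given by Proposition \ref{prop:emul}, $X$ has the same limit set as $Y$, and $s(Y)\le\max(s(X),\lambda)$. Hence $s(X)\ge\min(b_i,0)$. Equality follows from $(i)$. \qed

\paragraph{Proof of Theorem \ref{th:lorenz}} The eigenvalues at the origin are $-\frac83$ and $\frac12(-11\pm\sqrt{1201})$, the latter being about $11.83$ and $-22.83$. Tucker \cite{Tucker} proved that the equations have a geometric Lorenz attractor $K$. We use the following standard properties of it (see also \cite{MPP,AP}).
\begin{description}
\item[(L1)] The origin is the only equilibrium in $K$. There is a dominated splitting $E^-\oplus E^+$ over $K$, where $E^-$ is a uniformly contracted line and $E^+$ is a plane on which area is uniformly expanded.
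\item[(L2)] $K=\bigcap_{t\ge0}\Phi_t(\overline O)$ for a bounded, open, forward invariant neighborhood $O$ of $K$, and $W^s(0)$ is dense in $O$.
\end{description}
The density in (L2) reflects the expansion of the return map: a curve tangent to its invariant cone field grows under iteration until it meets $W^s(0)$.

By domination, the exponents in $E^+$ of the Dirac mass at $0$ are $-\frac83$ and the positive eigenvalue. Any other ergodic measure on $K$ has the exponent $0$, carried by the flow direction. This exponent belongs to $E^+$, since $E^-$ is contracted, and by area expansion the other exponent in $E^+$ is positive. Therefore $a(E^+)=-\frac83$.

If $A<3/16$, then $-\frac1{2A}<-\frac83$, and $(i)$ follows from Example \ref{ex:RM} and Theorem \ref{th:upper}.

If $A>3/16$, apply Theorem \ref{th:saddle} with $\alpha=\frac83$ and $\lambda\in\,]-\frac83,-\frac1{2A}[$. The limit set of the resulting APT is invariant and contained in $\overline O$, hence in $K$. Proposition \ref{prop:emul} now gives $(ii)$. \qed

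\begin{remark}{\rm
The Lorenz field has divergence $-\frac{41}3$, so $b(E^-)\le-\frac{41}3$ and $]-\frac{41}3,-\frac83[$ is a gap of $\Sigma(K)$. Assertion $(i)$ of Theorem \ref{th:lorenz} could thus also be deduced from (\ref{eq:gap}). Assertion $(ii)$ shows that on this attractor the threshold given by \cite{B16} is exact, even if one asks for no rate at all.}
\end{remark}

\end{document}
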